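# The Optimal Degree of Polynomial Oracles in Integrated Conditional Estimation-Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a probabilistic model against a downstream cost requires the map from a predicted distribution to its optimal decision. The integrated conditional estimation-optimization (ICEO) framework of Qi, Grigas and Shen proposes replacing this nonsmooth map by a polynomial. We determine how large the degree of that polynomial must be. For convex Lipschitz costs with $K$ scenarios and $d$ decision variables, the best worst-case error of a feasible polynomial of degree $s$ is, after normalization, of exact order

$$\min\left\{\frac1{\sqrt s},\ \frac{\sqrt{\min\{K,d\}}}{s}\right\}.$$

The constants are absolute, and there are no logarithmic factors. The formula governs both the distance to the regularized solution and the unregularized regret. The Bernstein approximation used in ICEO is therefore optimal up to degree of order $\min\{K,d\}$. Beyond that point its rate improves quadratically, however many scenarios there are.

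## 1. Introduction

In contextual stochastic optimization, a decision-maker observes features, estimates the conditional distribution of an uncertain parameter, and minimizes the resulting expected cost. Integrated methods fit the estimator to the cost of the decisions it induces. The optimization oracle, which sends a distribution to its optimal decision, then becomes part of the training objective.

Qi, Grigas and Shen (2021) study this problem for convex costs and finitely many scenarios. Their regularized oracle is Lipschitz but generally not differentiable, so they propose training with an approximation that takes feasible values. Polynomial approximations play a special role. With semi-algebraic costs and linear hypotheses, they turn training into a polynomial optimization problem, whose size depends on the degree. The uniform error guarantee in that paper comes from Bernstein polynomials and is of order $s^{-1/2}$ at degree $s$.

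We ask what the *best* polynomial oracle can achieve. Our contributions are as follows.

1. We determine the minimax error, up to absolute constants, simultaneously in $s$, $K$ and $d$ (Theorems 1 and 2). The degree needed for normalized accuracy $\epsilon$ is $\Theta(\min\{\epsilon^{-2},\sqrt{\min\{K,d\}}/\epsilon\})$.
2. A Bernstein polynomial averages over $s$ independent scenarios. We construct a probability law of the same degree that supplies about $s^2/K$ nearly independent scenarios (Proposition 2).
3. We replace $K$ by $d$ for arbitrary nonsmooth convex costs and constraints (Proposition 3).
4. Even for linear costs, we show that polynomials in the distribution can be more accurate than polynomials of the same degree in the predicted cost vector (Proposition 1).

Section 2 sets up the problem, Section 3 states the guarantees, and Section 4 describes the constructions. Proofs are in the appendices.

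### 1.1. Relevant Literature

The closest result is in Appendix C.1 of Qi et al. (2021), which obtains the rate $s^{-1/2}$ from the Bernstein estimates of de Klerk et al. (2008). For general Lipschitz functions, Newman and Shapiro (1964) obtain errors of order dimension over degree. That approach gives $K/s$ here, and does not use the optimization structure.

A second stream concerns quantum algorithms, whose query bounds translate into degree bounds by the polynomial method (Beals et al. 2001). For stochastic convex optimization, Sidford and Zhang (2023) use $\tilde O(\min\{d^{5/8}\epsilon^{-3/2},d^{3/2}/\epsilon\})$ queries, and Marsden et al. (2025) use $\tilde O(d/\epsilon)$. Cornelissen et al. (2022) obtain $\tilde O(\sqrt d/\epsilon)$ for mean estimation, which corresponds to linear costs. Sidford and Zhang also prove a query lower bound of order $\min\{\epsilon^{-2},\sqrt d/\epsilon\}$, but query lower bounds do not imply degree lower bounds. The tradeoff in Proposition 2 has an analogue, in a different query model, in Hamoudi (2022).

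Several of our tools are borrowed. Lemma 1 adapts the stability argument of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010). Proposition 2 combines a spherical version of the monomial truncation of Newman and Rivlin (1976) with the IMS localization identity (Cycon et al. 1987). The density formula for a randomly tilted minimizer is familiar from objective perturbation (Chaudhuri et al. 2011). Areces et al. (2026) expand its determinant into terms involving at most $d$ observations in order to bound stationarity residuals, and we use the same device. Our lower bound rests on a classical dimension count (see Lorentz 1966).

## 2. Contextual Stochastic Optimization and Polynomial Oracles

Let $K\ge2$, let $\Delta_K$ be the probability simplex, and let $S\subset\mathbb R^d$ be nonempty, compact and convex. Unmarked norms are Euclidean.

**Assumption 1.** The costs and the decision regularization function satisfy:

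A. Each $c_k:S\to\mathbb R$, $k=1,\dots,K$, is convex and $L$-Lipschitz.

B. The function $\phi:S\to[0,\infty)$ is continuous and 1-strongly convex, with maximum $\bar\phi>0$.

For $p\in\Delta_K$, the objective and the regularized oracle are

$$h_\rho(w,p):=\sum_{k=1}^Kp_kc_k(w)+\rho\phi(w),\qquad w_\rho(p):=\arg\min_{w\in S}h_\rho(w,p)\quad(\rho>0).$$

**Definition 1 (Polynomial Oracle).** A *degree-$s$ oracle* is a map $\tilde w:\Delta_K\to S$ whose coordinates are polynomials of total degree at most $s$.

Write $G(w,p):=h_\rho(w,p)-h_\rho(w_\rho(p),p)$. We measure an oracle by

$$\mathrm{Gap}(\tilde w):=\max_pG(\tilde w(p),p),\qquad \mathrm{Err}(\tilde w):=\max_p\|\tilde w(p)-w_\rho(p)\|,$$

$$\mathrm{Reg}(\tilde w):=\max_p\Big[h_0(\tilde w(p),p)-\min_{w\in S}h_0(w,p)\Big].$$

Strong convexity gives $G(w,p)\ge\frac\rho2\|w-w_\rho(p)\|^2$. Together with $0\le\phi\le\bar\phi$, this yields

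$$\mathrm{Err}\le\sqrt{2\,\mathrm{Gap}/\rho},\qquad \mathrm{Reg}\le\mathrm{Gap}+\rho\bar\phi. \tag{1}$$

*Additional Notation.* The letters $c$ and $C$ denote positive absolute constants, which may change between statements. Scenarios are identified with their indices, $e_k$ is the $k$-th unit vector, and $|B|$ is the volume of $B$. For integers $s\ge1$, put

$$r(s,K,d):=\min\Big\{s^{-1/2},\ \sqrt{\min\{K,d\}}\big/s\Big\}.$$

## 3. Approximation Guarantees

### 3.1. The Minimax Rate

**Theorem 1 (Upper Bound).** *Suppose Assumption 1 holds. For every $\rho>0$ and $s\ge1$, there is a degree-$s$ oracle with*

$$\mathrm{Gap}(\tilde w)\le C\frac{L^2}{\rho}\,r(s,K,d)^2,\qquad \mathrm{Err}(\tilde w)\le C\frac L\rho\, r(s,K,d).$$

*For $\rho=L\,r(s,K,d)/\sqrt{\bar\phi}$, this oracle also satisfies $\mathrm{Reg}(\tilde w)\le CL\sqrt{\bar\phi}\,r(s,K,d)$.*

These bounds cannot be improved, even for linear programs.

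**Theorem 2 (Lower Bound).** *For all $s,d\ge1$, $K\ge2$ and $L,\rho>0$, there is an instance of Assumption 1 with a polytope $S$, linear costs and $\phi=\frac12\|\cdot\|^2$ such that:*

(i) *Every polynomial map $\tilde w:\Delta_K\to\mathbb R^d$ of degree at most $s$, feasible or not, has $\mathrm{Err}(\tilde w)\ge c\,(L/\rho)\,r(s,K,d)$.*

(ii) *Every degree-$s$ oracle has $\mathrm{Reg}(\tilde w)\ge cL\sqrt{\bar\phi}\,r(s,K,d)$.*

Theorem 1 is derived in Section 4, and Theorem 2 is proved in Appendix C. In the hard instance, one coordinate of the optimal vertex records an arbitrary label attached to the direction of the expected cost. There are too many such labels for a low-degree polynomial to reproduce.

Qi et al. state their bounds using the Lipschitz constant $L_c$ of the vector $(c_1,\dots,c_K)$ in $\ell_2$. One can always take $L\le L_c$, and our hard instance has $L_c\le\sqrt2L$. The rate is thus sharp in their normalization too.

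### 3.2. Consequences for ICEO

**Corollary 1 (Optimal Degree).** *For $\epsilon$ below an absolute constant, the least degree that guarantees $\mathrm{Err}\le\epsilon L/\rho$ on all instances is*

$$\Theta\Big(\min\big\{\epsilon^{-2},\ \sqrt{\min\{K,d\}}/\epsilon\big\}\Big).$$

*The same holds for the guarantee $\mathrm{Reg}\le\epsilon L\sqrt{\bar\phi}$.*

This follows by solving $r(s,K,d)\asymp\epsilon$ for $s$.

Replacing $w_\rho$ by $\tilde w$ changes the empirical ICEO risk of every hypothesis by at most $L\cdot\mathrm{Err}(\tilde w)$. With $n$ training observations, degree $O(\sqrt{n\min\{K,d\}})$ therefore brings this change down to order $L^2/(\rho\sqrt n)$. The Bernstein guarantee requires degree of order $n$.

That requirement is real. For $S=[0,1]$, costs $\mp w$, $\phi=w^2/2$ and $\rho=1$, the oracle is $(2p_1-1)^+$. Its Bernstein error at $p_1=1/2$ has order $s^{-1/2}$.

For linear costs, the exact oracle depends only on the mean cost vector. The next result shows that imposing the same restriction on a polynomial oracle can be costly.

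**Proposition 1 (Point Predictions).** *For $d\ge2$ and $s\ge1$, there is an instance with costs $c_k(w)=a_k\cdot w$ such that every feasible oracle of the form $T(\sum_kp_ka_k)$, with $T$ a polynomial map of degree at most $s$, has regret at least $cL\sqrt{\bar\phi}\min\{1,d/s\}$.*

For $s\ge d$, this exceeds the bound of Theorem 1 by a factor of order $\sqrt d$.

## 4. Constructing the Oracles

Both constructions produce a random decision whose law is polynomial in $p$. The oracle is its mean, and Jensen's inequality bounds the gap.

### 4.1. Few Scenarios

We first show that regularized sample average approximation tolerates weak dependence. For random scenarios $\xi_1,\dots,\xi_N$, let $q_i\in\Delta_K$ be the conditional law of $\xi_i$ given all the others.

**Lemma 1 (Stability).** *Let $\hat p=\sum_i\alpha_ie_{\xi_i}$, with deterministic weights $0\le\alpha_i\le\alpha\le1$ summing to one. If $\mathbb E\|q_i-p\|_1^2\le\alpha$ for all $i$, then*

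$$\mathbb E\,G(w_\rho(\hat p),p)\le14\alpha L^2/\rho. \tag{2}$$

*For fixed $z\in\mathbb R^d$, the minimizer $\hat w_z$ of $h_\rho(w,\hat p)+z\cdot w$ over $S$ satisfies*

$$\mathbb E\,G(\hat w_z,p)\le(28\alpha L^2+2\|z\|^2)/\rho. \tag{3}$$

*Both bounds also hold for $S=\mathbb R^d$, and neither requires $\phi\ge0$.*

The Bernstein oracle is $\mathbb E\,w_\rho(\hat p)$ for the empirical distribution of $s$ independent draws from $p$. By (2), its gap is at most $14L^2/(\rho s)$. The following law supplies more draws at the same degree.

**Proposition 2 (Polynomial Sampling).** *Let $s,N\ge1$ be integers with $s^2\ge64NK$. There are probability laws $Q_p$ on $\{1,\dots,K\}^N$, whose masses are polynomials of degree at most $s$ in $p\in\Delta_K$, such that:*

(i) *Under $Q_p$, $\mathbb E\|q_i-p\|_1^2\le128/s^2\le1/N$ for every $i$.*

(ii) $\|Q_p-p^{\otimes N}\|_1\le2\exp(-s^2/(144N))$.

If $s^2\ge64K$, take $N=\lfloor s^2/(64K)\rfloor$ and $\tilde w(p)=\mathbb E_{Q_p}w_\rho(\hat p)$, with equal weights. Then (2) gives

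$$\mathrm{Gap}(\tilde w)\le1792\,\frac{L^2K}{\rho s^2}. \tag{4}$$

If $s^2<64K$, the Bernstein oracle already satisfies (4). Like the Bernstein oracle, this $\tilde w$ is a convex combination of values of $w_\rho$ on a grid, with weights that do not depend on the costs.

### 4.2. Few Decision Variables

**Proposition 3 (A Bound Free of $K$).** *Under Assumption 1, for every $\rho>0$ and $s\ge1$, there is a degree-$s$ oracle with $\mathrm{Gap}(\tilde w)\le CL^2d/(\rho s^2)$.*

The Bernstein bound, (4), Proposition 3 and (1) together prove Theorem 1.

The proof of Proposition 3, in Appendix B, adds a Gaussian linear term to a problem with $N$ sampled scenarios. The density of its solution is a Gaussian function of the gradient times a Hessian determinant. The determinant costs only degree $d$. The expected Gaussian factor can be approximated to precision $e^{-\lambda}$ at degree $O(\sqrt{N\lambda})$.

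The difficulty is that this pointwise error must be integrated over all decisions. We split the sample into geometrically decreasing blocks and approximate each block separately. The error from one block is then dominated by the solution density of another convex program, built from the next two blocks. That density integrates to one, which avoids any logarithmic loss.

## 5. Conclusion

The degree required of a polynomial ICEO oracle is determined, up to constants, by the accuracy and the smaller of $K$ and $d$. Our results concern approximation power. We have not optimized the constants, and we do not claim that the coefficients can be computed efficiently. Natural next steps are to find compact representations of these oracles and to extend Proposition 3 to non-Euclidean norms.

## Appendix A. Proofs for Section 4.1

**Proof of Lemma 1.** Let $w=w_\rho(q)$ and $w'=w_\rho(q')$. Adding their strong convexity inequalities gives

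$$\rho\|w-w'\|^2\le\sum_k(q_k'-q_k)(c_k(w)-c_k(w'))\le L\|q-q'\|_1\|w-w'\|.$$

Put $w^*=w_\rho(p)$, $\hat w=w_\rho(\hat p)$ and $w_i=w_\rho(\hat p+\alpha_i(p-e_{\xi_i}))$. Then $w_i$ does not depend on $\xi_i$, and $\|w_i-\hat w\|\le2L\alpha/\rho$.

Let $\bar c(w)=(c_k(w)-c_k(w^*))_k$, $u=\alpha L^2/\rho$ and $g=\mathbb E\,G(\hat w,p)$. Optimality of $\hat w$ yields

$$G(\hat w,p)\le(p-\hat p)\cdot\bar c(\hat w)\le4u+\sum_i\alpha_i(p-e_{\xi_i})\cdot\bar c(w_i).$$

Conditioning on the other scenarios and applying Cauchy–Schwarz,

$$\mathbb E[(p-e_{\xi_i})\cdot\bar c(w_i)]=\mathbb E[(p-q_i)\cdot\bar c(w_i)]\le L\sqrt\alpha\Big(\sqrt{2g/\rho}+\frac{2L\alpha}\rho\Big)\le\sqrt{2ug}+2u.$$

Thus $g\le7u+g/2$, which is (2).

For (3), let $G_z$ be the gap function for the regularizer $\phi(w)+z\cdot w/\rho$. Then

$$G(w,p)\le G_z(w,p)+\|z\|\|w-w^*\|\le G_z(w,p)+\|z\|^2/\rho+G(w,p)/2.$$

Apply (2) to $G_z$. ∎

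**Proof of Proposition 2.** For real unit vectors $v,v'$, Cauchy–Schwarz gives

$$\sum_k|v_k^2-v_k'^2|\le\|v-v'\|\|v+v'\|=2\sqrt{1-(v\cdot v')^2}. \tag{5}$$

*Construction.* For $x$ on the unit sphere of $\mathbb R^K$, let $\Psi(x)=x^{\otimes N}$. Decompose it coordinatewise into spherical harmonics, $\Psi=\sum_{\ell=0}^N\Psi_\ell$. Expand $t^N=\sum_\ell a_\ell\Gamma_\ell(t)$ in the Gegenbauer polynomials of this sphere, normalized by $\Gamma_\ell(1)=1$.

The function $\Gamma_\ell(x\cdot y)$ is a spherical harmonic of degree $\ell$ in each variable. Projecting $\Psi(x)\cdot\Psi(y)=(x\cdot y)^N$ in both variables and setting $y=x$ therefore gives

$$\Psi_\ell(x)\cdot\Psi_{\ell'}(x)=a_\ell\mathbf 1\{\ell=\ell'\}.$$

In particular, $a_\ell\ge0$ and $\sum_\ell a_\ell=1$. Define

$$\chi_\ell=\min\{1,(2-2\ell/s)^+\},\qquad A=\sum_\ell\chi_\ell^2a_\ell,\qquad\psi=A^{-1/2}\sum_\ell\chi_\ell\Psi_\ell.$$

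We show below that $A\ge1/2$. Then $\psi(x)$ is a unit vector for every $x$. Set $Q_p(\mathbf k)=\psi_{\mathbf k}(x)^2$, where $x_k=\sqrt{p_k}$.

Harmonic projections commute with coordinate reflections, so $\psi_{\mathbf k}^2$ is even in every coordinate. It is the restriction of a polynomial of degree at most $2s$. Averaging that polynomial over sign changes shows that $Q_p(\mathbf k)$ has degree at most $s$ in $p$.

*Part (ii).* Let $\tau=\sum_{\ell>s/2}a_\ell$. Let $U$ be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{K-1}$. At most $3^{K-1}$ caps of chordal radius one cover that sphere, so $\mathbb P(U\ge1/2)\ge3^{-K}$. For $u\ge0$, Laplace's integral formula and convexity of the exponential give

$$\Gamma_\ell(\cosh u)=\mathbb E(\cosh u+U\sinh u)^\ell\ge\mathbb E\,e^{\ell uU}\ge3^{-K}e^{\ell u/2}.$$

Hence $3^{-K}e^{su/4}\tau\le\cosh^Nu\le e^{Nu^2/2}$. Taking $u=s/(4N)$ and using $K\le s^2/(64N)$,

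$$\tau\le3^Ke^{-s^2/(32N)}\le e^{-s^2/(72N)}<1/2.$$

Thus $A\ge1-\tau\ge1/2$. Also $\psi\cdot\Psi=A^{-1/2}\sum_\ell\chi_\ell a_\ell\ge\sqrt A$. By (5), $\|Q_p-p^{\otimes N}\|_1\le2\sqrt\tau$.

*Part (i).* Fix $x$, and let $\Pi$ be the orthogonal projection acting as $xx^\top$ on the $i$-th tensor factor. Then

$$\Psi(y)\cdot\Pi\Psi(z)=(x\cdot y)(x\cdot z)(y\cdot z)^{N-1}.$$

Expand the last factor in the $\Gamma_j$. A linear function times a harmonic of degree $j$ contains only degrees $j-1$ and $j+1$. So $\Psi_\ell(y)\cdot\Pi\Psi_{\ell'}(z)=0$ unless $|\ell-\ell'|\in\{0,2\}$.

Consider the symmetric matrix $b_{\ell\ell'}=\Psi_\ell(x)\cdot(I-\Pi)\Psi_{\ell'}(x)$. It satisfies $|b_{\ell\ell'}|\le\sqrt{a_\ell a_{\ell'}}$. Its rows sum to zero because $\Pi\Psi(x)=\Psi(x)$. Therefore

$$A\|(I-\Pi)\psi(x)\|^2=-\frac12\sum_{|\ell-\ell'|=2}(\chi_\ell-\chi_{\ell'})^2b_{\ell\ell'}\le\frac{16}{s^2}.$$

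Fix the other $N-1$ scenarios, and let $v\in\mathbb R^K$ be the corresponding fibre of $\psi(x)$. Those scenarios have probability $\|v\|^2$, and if $v\ne0$ then $q_i=(v_k^2/\|v\|^2)_k$. By (5),

$$\|v\|^2\|q_i-p\|_1^2\le4\|(I-xx^\top)v\|^2.$$

Summing over fibres gives $\mathbb E\|q_i-p\|_1^2\le4\|(I-\Pi)\psi(x)\|^2\le128/s^2$. ∎

## Appendix B. Lemmas and Proofs for Section 4.2

Let $\gamma_n$ be the density of the Gaussian law $\mathcal N(0,(n/d)I_d)$.

**Lemma 2.** *Let $g_1,\dots,g_K$ lie in the unit ball of $\mathbb R^d$. For independent draws $\xi_i$ from $p$, put $f(z)=\mathbb E\,\gamma_n(z-\sum_{i=1}^ng_{\xi_i})$. For every $\lambda\ge16d$, there is a polynomial $P(z)$ in $p$, of degree at most $25\sqrt{n\lambda}$, such that*

$$f(z)\le P(z)\le f(z)+e^{-\lambda}\gamma_n(0)\qquad\text{for all }p\in\Delta_K,\ z\in\mathbb R^d.$$

*Its coefficients are Borel functions of $(z,g_1,\dots,g_K)$.*

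**Proof of Lemma 2.** If $\lambda\ge n$, take $P=f$, which has degree at most $n$. Otherwise let $\theta=\sqrt{\lambda/n}<1$. For $\omega\sim\mathcal N(0,(d/n)I_d)$,

$$\frac{f(z)}{\gamma_n(0)}=\mathbb E_\omega\Big[e^{-\mathrm i\omega\cdot z}\Big(\sum_kp_ke^{\mathrm i\omega\cdot g_k}\Big)^n\Big].$$

Discard the event $\|\omega\|>4\sqrt d\,\theta$. By a chi-square Chernoff bound, it has probability at most $2^{d/2}e^{-4\lambda}\le e^{-3\lambda}$.

Fix any remaining $\omega$. The point $\cos(\theta/2)e^{\mathrm i\omega\cdot g_k}$ lies in the triangle with vertices $0$, $e^{\mathrm ij\theta}$ and $e^{\mathrm i(j+1)\theta}$, where $j=\lfloor\omega\cdot g_k/\theta\rfloor$. All these vertices lie in the set

$$V=\{0\}\cup\{e^{\mathrm ij\theta}:|j|\le4\sqrt d+1\},$$

which has at most $8\sqrt d+4\le\lambda$ elements. Barycentric coordinates give a probability vector $y(p)$ on $V$, linear in $p$, such that

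$$\Big(\sum_kp_ke^{\mathrm i\omega\cdot g_k}\Big)^n=\cos(\theta/2)^{-n}\ \mathbb E_{v\sim y(p)^{\otimes n}}\prod_{i=1}^nv_i.$$

The product has modulus at most one, and $\cos(\theta/2)^{-n}\le e^{n\theta^2/4}\le e^\lambda$.

Replace $y(p)^{\otimes n}$ by the law $Q_{y(p)}$ of Proposition 2 on the alphabet $V$, with degree $\lceil24\sqrt{n\lambda}\rceil$. By part (ii), the error is at most $2e^{-3\lambda}$. Integrating over $\omega$ and taking real parts gives a polynomial within $3e^{-3\lambda}\le e^{-\lambda}/2$ of $f(z)/\gamma_n(0)$. Add $e^{-\lambda}/2$ and multiply by $\gamma_n(0)$. All the operations are Borel. ∎

**Lemma 3.** *Suppose $L=\rho=1$, $S=\mathbb R^d$, and the convex functions $c_k$ and $\phi$ are smooth, with $\|\nabla c_k\|\le1$ and $\nabla^2\phi\succeq I$. Let $N=2^Jd$ for an integer $J\ge1$. There is a Borel function $\tilde\pi_p(w)\ge0$, polynomial in $p$ of degree at most $C\sqrt{Nd}$, such that for all $p\in\Delta_K$,*

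$$\frac78\le\int\tilde\pi_p(w)\,dw\le1,\qquad\int G(w,p)\tilde\pi_p(w)\,dw\le\frac{60}N.$$

**Proof of Lemma 3.** Write $h=h_1$. Draw $N$ independent scenarios from $p$, with empirical distribution $\hat p$. Call the first $d$ draws the *head*, denoted by $\eta$. Split the remaining $n=N-d$ draws into blocks of sizes $n_j=2^{-j}N$, $j=1,\dots,J$. Independently, draw $Z_j$ with density $\gamma_{n_j}$ for each $j$. Their sum $Z$ has density $\gamma_n$.

*Step 1: The density of the tilted solution.* Let $\pi_p$ be the density of the minimizer of $h(w,\hat p)+Z\cdot w/N$. By (3),

$$\int G(w,p)\pi_p(w)\,dw\le30/N.$$

Fix $w$, and put

$$H_k=\nabla^2(c_k+\phi)(w),\qquad u_k=\nabla c_k(w)+\frac1n\Big(N\nabla\phi(w)+\sum_{i\le d}\nabla c_{\eta_i}(w)\Big).$$

Given the head, the $u_k$ lie in a ball of radius one. Let $X_j$ be the sum of $u_{\xi_i}$ over block $j$, so that $X:=\sum_jX_j=N\nabla h(w,\hat p)$. The gradient of a smooth strongly convex function is a diffeomorphism of $\mathbb R^d$. A change of variables thus gives

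$$\pi_p(w)=\mathbb E\Big[\gamma_n(X)\det\sum_{i=1}^NH_{\xi_i}\Big].$$

Expand the determinant into mixed discriminants, which are nonnegative on positive semidefinite matrices. Let $D_I\ge0$ be the sum of the terms involving exactly the draws in $I$, where $1\le|I|\le d$. For $M\ge d$, define

$$W_M=\sum_{i=1}^d\binom MiD_{\{1,\dots,i\}},$$

which depends only on $w$ and the head. Take any set of $M$ draws containing the head, and any nonnegative function $Y$ of the sample that is symmetric in those draws. Exchangeability gives

$$\mathbb E\Big[Y\det\sum_{\text{those draws}}H_{\xi_i}\Big]=\mathbb E[YW_M]. \tag{6}$$

Given the head, let $f_j$ be the density of $X_j+Z_j$, and let $f=f_1*\cdots*f_J$. Then $f(0)=\mathbb E[\gamma_n(X)\mid\eta]$, so (6) yields $\pi_p(w)=\mathbb E[W_Nf(0)]$.

*Step 2: Truncating the blocks.* Let $B$ be the centered ball of radius $\sqrt{200N}$, and write $g^B=g\mathbf 1_B$. We claim that

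$$F_0:=(f_1^B*\cdots*f_J^B)(0)\ge0.99f(0). \tag{7}$$

The difference $f(0)-F_0$ is the expectation, given $\eta$, of

$$\gamma_n(X)\,\mathbb P\big(X_j+Z_j\notin B\text{ for some }j\ \big|\ \text{sample},\ Z=-X\big).$$

Under this Gaussian conditioning, the second moment of $X_j+Z_j$ is at most $\|X_j-\frac{n_j}nX\|^2+n_j$.

Permuting the $n$ draws outside the head preserves both their law and $X$. Under a uniform permutation, $X_j$ is a sum of $n_j$ draws without replacement from vectors in a ball of radius one. So the average of $\|X_j-\frac{n_j}nX\|^2$ is at most $n_j$. By Markov's inequality, the averaged probability is at most $\sum_j2n_j/(200N)\le0.01$. This proves (7).

*Step 3: Polynomial approximation.* For $j\le J-2$, apply Lemma 2 to $f_j$ with $g_k=\nabla c_k(w)$ and $\lambda=16jd$, absorbing the common shift of the $u_k$ into $z$. Call the result $P_j$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so

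$$\gamma_{n_j}(0)|B|\le(200e\,2^j)^{d/2}\le64^{jd}.$$

It follows that

$$0\le P_j-f_j\le\varepsilon_j/|B|,\qquad\varepsilon_j:=(64e^{-16})^{jd}.$$

For $j\ge J-1$, take $P_j=f_j$, whose degree is at most $n_j\le2d$. Define

$$F=(P_1^B*\cdots*P_J^B)(0),\qquad\tilde\pi_p(w)=\mathbb E[W_NF]/1.01.$$

The expectation over the head adds $d$ to the degree. The total degree is at most $4d+100\sum_j\sqrt{2^{-j}jNd}\le C\sqrt{Nd}$.

Now replace the factors $f_j^B$ by $P_j^B$ in increasing order of $j$. In each difference, bound the $j$-th factor in the supremum norm and all the others in $L^1$. Writing $b_j=\int_Bf_j\le1$ and using $\prod_j(1+\varepsilon_j)\le2$, we obtain

$$0\le F-F_0\le\sum_{j=1}^{J-2}\frac{2\varepsilon_j}{|B|}\,b_{j+1}b_{j+2}. \tag{8}$$

*Step 4: Dominating the error.* Fix $j\le J-2$, and let $t=(n-n_{j+2})/n_{j+1}\in[1,2^{j+1}]$. Let $\hat p'$ put weight $1/N$ on each draw in the head and in block $j+2$, and weight $t/N$ on each draw in block $j+1$. These weights sum to one, and

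$$X':=tX_{j+1}+X_{j+2}=N\nabla h(w,\hat p').$$

Let $Z'=tZ_{j+1}+Z_{j+2}+U$, where $U$ is independent and uniform on $2^{j+2}B$. Let $\gamma'$ be the density of $Z'$, which is even. Let $\pi_p^{(j)}$ be the density of the minimizer of $h(w,\hat p')+Z'\cdot w/N$. Since $\mathbb E\|Z'\|^2\le3300\cdot4^jN$, inequality (3) with $\alpha=2^{j+1}/N$ gives

$$\int G(w,p)\pi_p^{(j)}(w)\,dw\le7000\cdot4^j/N. \tag{9}$$

Given the head, the blocks are independent. Because $t+1\le2^{j+2}$,

$$b_{j+1}b_{j+2}\le\mathbb P\big(X'+tZ_{j+1}+Z_{j+2}\in2^{j+2}B\mid\eta\big)=2^{(j+2)d}|B|\,\mathbb E[\gamma'(X')\mid\eta].$$

The head and block $j+2$ contain $M=d+n_{j+2}$ draws, and $X'$ is symmetric in them. Dropping the Hessians of block $j+1$ can only decrease the determinant. Hence (6) gives

$$\pi_p^{(j)}(w)=\mathbb E\big[\gamma'(X')\det(N\nabla^2h(w,\hat p'))\big]\ge\mathbb E[\gamma'(X')W_M]\ge2^{-(j+2)d}\,\mathbb E[\gamma'(X')W_N].$$

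The last step uses $\binom Mi/\binom Ni\ge(n_{j+2}/N)^d$ for $i\le d$. Combining the last two displays,

$$\mathbb E[W_Nb_{j+1}b_{j+2}]/|B|\le4^{(j+2)d}\pi_p^{(j)}(w)\le64^{jd}\pi_p^{(j)}(w).$$

Since $64^2e^{-16}<1/2000$, inequalities (7) and (8) imply the pointwise bounds

$$0.99\,\pi_p\le1.01\,\tilde\pi_p\le\pi_p+2\sum_{j=1}^{J-2}2000^{-j}\pi_p^{(j)}.$$

Integrating gives the mass bounds. Integrating against $G$ and using (9) gives at most $(30+29)/N$. ∎

**Proof of Proposition 3.** Rescale decisions by $L/\rho$ and objectives by $L^2/\rho$, so that $L=\rho=1$.

First consider the smooth setting of Lemma 3. Let $N_J=2^Jd$, and let $\tilde w_0$ be the Bernstein oracle of order $d$. Using Lemma 3 at size $N_J$, define recursively

$$\tilde w_J(p)=\int w\,\tilde\pi_p(w)\,dw+\Big(1-\int\tilde\pi_p(w)\,dw\Big)\tilde w_{J-1}(p).$$

The integrals converge because $G$ grows at least quadratically. They are polynomials in $p$, as one sees by interpolating $\tilde\pi_p$ at finitely many points of $\Delta_K$.

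By Jensen's inequality,

$$\mathrm{Gap}(\tilde w_J)\le60/N_J+\mathrm{Gap}(\tilde w_{J-1})/8.$$

Since $\mathrm{Gap}(\tilde w_0)\le14/N_0$, induction gives $\mathrm{Gap}(\tilde w_J)\le80/N_J$. The degrees form a geometric sum, bounded by $C_1\sqrt{N_Jd}$ for an absolute constant $C_1$.

If $s\ge C_1d$, take the largest $J$ with $C_1\sqrt{N_Jd}\le s$. Then $N_J\ge s^2/(2C_1^2d)$. If $s<C_1d$, the Bernstein oracle has gap at most $14/s\le14C_1d/s^2$. In both cases the gap is at most $Cd/s^2$.

For the general case, extend each cost to $\mathbb R^d$ by $c_k(w)=\min_{u\in S}\{c_k(u)+\|w-u\|\}$. The extension is convex, 1-Lipschitz and bounded below. The function $\varphi=\phi-\frac12\|\cdot\|^2$ is convex on $S$. For integers $i\ge1$, put

$$\varphi_i(w)=\min_{u\in S}\{\varphi(u)+i\|w-u\|\}.$$

Mollify the $c_k$ and $\varphi_i$ at radius $i^{-2}$, which changes the objective by at most $2/i$. Apply the smooth result, with regularizer equal to $\frac12\|\cdot\|^2$ plus the mollified $\varphi_i$. Since $\varphi_i\le\varphi$ on $S$, we obtain polynomials $\tilde w^i$ of degree at most $s$ and points $u^i(p)\in S$ with

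$$\sum_kp_kc_k(\tilde w^i)+\tfrac12\|\tilde w^i\|^2+\varphi(u^i)+i\|\tilde w^i-u^i\|\le\min_Sh_1(\cdot,p)+\frac{Cd}{s^2}+\frac4i.$$

Hence $\|\tilde w^i-u^i\|\to0$ uniformly in $p$. The polynomials are then uniformly bounded, so a subsequence converges uniformly to a degree-$s$ oracle with values in $S$. Passing to the limit in the display proves the claim. ∎

## Appendix C. Lemmas and Proofs for Section 3

**Lemma 4.** *Let $1\le n\le s$ and $\delta=n/(3000s)$. There exist a set $\mathcal C\subseteq\{\pm1\}^n$, with $x\cdot x'\le n/2$ for distinct elements, and labels $y:\mathcal C\to\{\pm1\}$ with the following property. If a real polynomial $P$ of degree at most $s$ satisfies $|P|\le1$ on every segment $[-x,x]$, $x\in\mathcal C$, then $y(x)P(\delta x)\le1/15$ for some $x\in\mathcal C$.*

**Proof of Lemma 4.** Take $\mathcal C$ maximal. By Hoeffding's inequality, each element excludes at most a fraction $e^{-n/8}$ of the cube. So $\mathcal C$ has at least $e^{n/8}$ elements.

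Polynomials of degree at most $n/64$ span a space of functions on the cube of dimension at most $(64e)^{n/64}<e^{n/8}$. Thus some nonzero $\mu\in\mathbb R^{\mathcal C}$ annihilates all of them. Let $y(x)$ be the sign of $\mu(x)$, with $y(x)=1$ when $\mu(x)=0$.

Write $P=\sum_jP_j$ in homogeneous parts. Bernstein's growth inequality for polynomials bounded on $[-1,1]$ gives, for $x\in\mathcal C$ and complex $\zeta$,

$$|P(\zeta x)|\le\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^s\le e^{s|\zeta|}.$$

Cauchy's estimate on $|\zeta|=j/s$ yields $|P_j(x)|\le(es/j)^j$. For $j>n/64$, it follows that $\delta^j|P_j(x)|\le16^{-j}$. Therefore

$$\sum_x|\mu(x)|\,y(x)P(\delta x)=\sum_x\mu(x)\sum_{j>n/64}\delta^jP_j(x)\le\frac1{15}\sum_x|\mu(x)|.\qquad∎$$

**Proof of Theorem 2.** Apply Lemma 4 with $n=\min\{s,\lfloor K/2\rfloor,\max\{d-1,1\}\}$, and set

$$\kappa=\frac{L\delta}{2\sqrt n}\ge\frac{L\,r(s,K,d)}{6000\sqrt3},\qquad b=\frac\kappa{4\rho}.$$

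Let $S$ be the convex hull of the points $v_x=b\,(x/\sqrt n,\,y(x))\in\mathbb R^{n+1}$, $x\in\mathcal C$. Then $\|v_x\|^2=2b^2$ and $\bar\phi=b^2$. For $d\ge2$, embed $S$ in $\mathbb R^d$. For $d=1$, we have $\mathcal C=\{\pm1\}$ and $y(-1)=-y(1)$, so $S$ lies on a line through the origin, which we identify with $\mathbb R$.

Use $2n$ scenarios with costs $c_{j,\pm}(w)=\mp Lw_j$, and give any other scenarios zero cost. For $z\in[-1,1]^n$, let $p_{j,\pm}(z)=(1\pm z_j)/(2n)$. Then $h_0(w,p(z))=-\frac Ln\sum_{j\le n}z_jw_j$, so

$$h_0(v_{x'},p(\delta x))-h_0(v_x,p(\delta x))\ge\kappa b\qquad(x'\ne x). \tag{10}$$

*Part (i).* By (10), the directional derivative of $h_\rho(\cdot,p(\delta x))$ at $v_x$ along $v_{x'}-v_x$ is at least $\kappa b-4\rho b^2=0$. Hence $w_\rho(p(\delta x))=v_x$.

Suppose $\mathrm{Err}(\tilde w)\le b/2$. Then $P(z)=\frac2{3b}\tilde w_{n+1}(p(z))$ is bounded by one on $[-1,1]^n$, and $y(x)P(\delta x)\ge1/3$ for every $x\in\mathcal C$. This contradicts Lemma 4. Thus $\mathrm{Err}(\tilde w)>\kappa/(8\rho)$.

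*Part (ii).* If $\tilde w$ is feasible, then $P(z)=\tilde w_{n+1}(p(z))/b$ is bounded by one. Choose $x$ as in Lemma 4. Write $\tilde w(p(\delta x))$ as a convex combination of the vertices, with weight $\alpha$ on $v_x$. Then

$$2\alpha-1\le y(x)P(\delta x)\le1/15.$$

By (10), the regret is at least $(1-\alpha)\kappa b\ge\frac7{15}\kappa\sqrt{\bar\phi}$. ∎

**Proof of Proposition 1.** Take $n=\min\{s,d-1\}$ and the polytope and regularizer above, with any $b>0$. Use the cost vectors $\pm L(x/\sqrt n,0)$, $x\in\mathcal C$.

For $z$ on any segment $[-x,x]$, the vector $a(z)=-L(z/\sqrt n,0)$ is an attainable mean cost. Hence $P(z)=T_{n+1}(a(z))/b$ satisfies the hypothesis of Lemma 4. Under the mean cost $a(\delta x)$, every vertex other than $v_x$ has regret at least $L\delta b/2$. The argument for part (ii) now gives regret at least

$$\tfrac7{30}L\delta b\ge cL\sqrt{\bar\phi}\,\min\{1,d/s\}.\qquad∎$$
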